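# Exact local minimax risk of convex penalties for piecewise constant hazard estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise constant hazard can be estimated by applying the fused lasso to increments of the Nelson–Aalen estimator. Rosenbaum, Beyersmann and Vogt use $m=n$ grid cells for $n$ subjects and obtain the squared error $O_p(n^{-1+\eta})$ for every $\eta>0$. We determine how far this can be improved by refining the grid and by using an arbitrary deterministic convex penalty in the least squares fit. We work in the right-censored model without covariates, with a fixed number of change points and positive hazard levels. If $m=n^{\gamma+o(1)}$ and $m/n$ has a limit in $(0,\infty]$, the local minimax risk over all such penalties is $\{(2-\gamma)_+C+o(1)\}\log(n)/n$. We identify $C$ through a Brownian maximum and a weak transport distance between two Poisson laws. For $m=n$, the logarithm cannot be removed, but the fused lasso misses the optimal constant even with oracle tuning. On polynomial grids with $m\ge n^2$, one convex penalty that depends only on $n$ and $m$ attains the parametric rate $1/n$.

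## 1 Introduction

Step functions are a convenient model for the hazard of a survival time, but their change points and levels must be learned from censored data. Rosenbaum, Beyersmann and Vogt (2024), henceforth RBV, turn this into a regression problem. For $n$ subjects, they divide the time axis into $m=n$ cells, compute the increments of the Breslow estimator and denoise them with the fused lasso. Without covariates, their bound on the squared error is $O_p(n^{-1+\eta})$ for every $\eta>0$. Both the penalty and the grid are chosen by the statistician. This paper determines what can be gained by changing them.

For ordinary regression with separated jumps, Lin et al. (2017) and Guntuboyina et al. (2020) prove nearly parametric rates for the fused lasso. The latter authors obtain the order $\log(n)/n$ and show that the constrained estimator needs the logarithm in a low-noise limit. Fan and Guan (2018) give lower bounds when the jumps are not separated. Penalizing the number of jumps yields the parametric rate (Boysen et al., 2009) and has been proposed for hazards by Bouaziz and Nuel (2016), but this penalty is not convex.

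Lower bounds for whole classes of convex penalties are known in linear regression; see Bellec (2018), Celentano and Montanari (2022) and Tan, Yang and Rush (2026). Nelson–Aalen increments differ from such data in two ways. They are rescaled event counts, so the law of the noise changes wherever the signal does. Moreover, their number $m$ need not equal the sample size. We show that a convex penalty can exploit both facts.

Our results concern the censored survival model without covariates, under the conditions of Section 4.1.

(i) We find the exact local minimax risk, on the scale $\log(n)/n$, among all least squares fits with a deterministic convex penalty.

(ii) On the grid of RBV, the optimal constant is positive. It is strictly smaller than what the fused lasso can achieve with any tuning parameter.

(iii) On grids with $m=n^\gamma$ cells, $1<\gamma\le2$, the optimal constant decreases linearly to zero. Our lower bound for the fused lasso does not change.

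(iv) On polynomial grids with $m\ge n^2$, a convex penalty that uses no knowledge of the hazard has risk $O(1/n)$.

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, which are proved in the appendices.

## 2 Model setting

We use Setting 1 of RBV with random censoring. The survival times $T_i^*$ have hazard $\alpha$ on $[0,1]$, and the censoring times $C_i$ have survival function $G(t)=\mathbb P(C_i\ge t)$. We observe $T_i=T_i^*\wedge C_i\wedge1$ and $\delta_i=\mathbf 1(T_i=T_i^*)$ for $i=1,\dots,n$. Put
$$\bar N(t)=\sum_i\mathbf 1(T_i\le t,\delta_i=1),\qquad \bar Z(t)=\sum_i\mathbf 1(T_i\ge t),\qquad z_\alpha(t)=G(t)e^{-\int_0^t\alpha}.$$

Fix a step function $\alpha^*$ with change points $0<\tau_1<\dots<\tau_K<1$ and levels $\mathfrak a_1,\dots,\mathfrak a_{K+1}$. Each change point has a *high side*, labelled $+$, and a *low side*, labelled $-$. We write
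$$\mathfrak a_k^+=\mathfrak a_k\vee\mathfrak a_{k+1},\qquad \mathfrak a_k^-=\mathfrak a_k\wedge\mathfrak a_{k+1},\qquad z_k=z_{\alpha^*}(\tau_k),\qquad L=\log n .$$

A penalty can be tailored to a single hazard, so a lower bound requires some uniformity. Let $\mathcal A_n$ be the set of step functions with $K$ change points whose change points and levels each differ from those of $\alpha^*$ by at most $1/L$.

## 3 Estimation strategy

**Step 1.** Divide $[0,1]$ into $m$ equal cells. With $\hat A(t)=\int_0^t d\bar N/\bar Z$, let
$$Y_j=m\{\hat A(j/m)-\hat A((j-1)/m)\}.$$
We identify vectors in $\mathbb R^m$ with functions that are constant on cells. We use the inner product $\langle f,g\rangle=n\int_0^1fg$ and its norm $\|\cdot\|$. Moving the change points of $\alpha$ to the nearest grid points gives a vector $\alpha^\sharp$.

**Step 2.** Let $\mathcal P$ be the class of deterministic, proper, closed convex functions $P:\mathbb R^m\to(-\infty,\infty]$. Define
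$$\hat\alpha_P=\operatorname*{argmin}_{a\in\mathbb R^m}\Big\{\tfrac12\|Y-a\|^2+P(a)\Big\},\qquad R_n(P,\alpha)=\mathbb E_\alpha\int_0^1(\hat\alpha_P-\alpha)^2 .$$
The fused lasso $\hat\alpha_\lambda$ corresponds to $P(a)=\frac{n\lambda}{2}\sum_j|a_{j+1}-a_j|$.

**Step 3.** We construct two penalties through their convex conjugates:
$$P^*(g)=\max_{\vartheta\in\Theta}\{\langle g,\vartheta\rangle+\Phi_\vartheta(g)\},\qquad P(a)=\sup_g\{\langle g,a\rangle-P^*(g)\}.\tag{3.1}$$
Here $\Theta$ is a set of candidate hazards. The argument $g$ plays the role of the residual $Y-\hat\alpha_P$, and the convex function $\Phi_\vartheta$ rewards candidates that match its pattern.

*Penalty I.* Let $\Theta=\{\alpha^\sharp:\alpha\in\mathcal A_n\}$, $\varepsilon=\min(\sqrt m/n,1/L)$ and
$$\Phi_\vartheta(g)=\sum_{k=1}^K\langle c_{k,\vartheta},\varphi_k(g)\rangle+\varepsilon\big\{\langle g_+,\vartheta\rangle-\tfrac12\|\vartheta\|^2\big\}.\tag{3.2}$$
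The weight $c_{k,\vartheta}$ lives on the high side of the $k$-th change point of $\vartheta$. At distance $r/n$ from that point, it equals $\beta_k(r+L^4)^{-1/2}\mathbf 1(r\le3n/L)$, with a constant $\beta_k\ge0$.

If $m/n\to\infty$, we take $\varphi_k(g)=g_+$. Otherwise, the $j$-th entry of $\varphi_k(g)$ is obtained by applying a function
$$\varphi_k(x_1,\dots,x_\ell)=\frac1\ell\sum_{i=1}^\ell v_ix_{(i)},\qquad v_1\le\dots\le v_\ell,\qquad \frac1\ell\sum_iv_i^2\le1,\tag{3.3}$$
to $(g_j,\dots,g_{j+\ell-1})$. Here $x_{(1)}\le\dots\le x_{(\ell)}$ are the order statistics. As with the sorted $\ell_1$ norm of Bogdan et al. (2015), (3.3) is convex because it is a maximum over permutations. It serves to measure the local spread of the residuals. The constants $\beta_k$, $\ell$ and $v_i$ are chosen in the proof.

*Penalty II.* Let $\Theta=[0,L]^m$, let $J(\vartheta)$ be the number of jumps of $\vartheta$, and put
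$$\Phi_\vartheta(g)=\langle g_+,\vartheta\rangle-\tfrac12\|\vartheta\|^2-L^3J(\vartheta).$$
On a very fine grid, $Y$ consists of isolated spikes, which remain visible in the positive part of the residual. Thus $\Phi_\vartheta$ imitates a jump-penalized least squares criterion while being convex in $g$.

## 4 Theoretical results

### 4.1 Assumptions

**(C1)** The pairs $(T_i^*,C_i)$ are i.i.d. with independent components. The function $G$ is Lipschitz on $[0,1]$, and $G(1)>0$.

**(C2)** The hazard $\alpha^*$ is fixed, $K\ge1$, all levels are positive, and adjacent levels differ.

**(C3)** We have $\kappa_n:=m/n\to\kappa\in(0,\infty]$ and $\log m/\log n\to\gamma\in[1,\infty)$.

### 4.2 General results

Let $B$ be a standard Brownian motion. Define
$$\mathcal E(b)=\mathbb E\sup_{u\ge0}\{B(u)-b\sqrt u-u\},\qquad \Gamma(\omega)=\inf_{b\ge0}\Big\{\mathcal E(b)+\frac{b^2}{4\omega^2}\Big\},\qquad\Gamma(\infty)=0 .$$
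Recall that $\mathcal E(0)=1/2$. By dominated convergence, $\mathcal E(b)\to0$ as $b\to\infty$.

Let $F_\mu^{-1}$ be the quantile function of the centred variable $\mathrm{Poi}(\mu)-\mu$, and put
$$\mathcal W(\mu^+,\mu^-)=\sup\Big\{\int_0^1v\,(F_{\mu^+}^{-1}-F_{\mu^-}^{-1}):\ v\text{ nondecreasing},\ \int_0^1v^2\le1\Big\}.$$
This is a dual form of the barycentric weak transport distance of Gozlan et al. (2017); see Alfonsi, Corbetta and Jourdain (2020) for the one-dimensional theory. We prove the properties that we need.

For $\kappa<\infty$, the expected numbers of events per cell on the two sides of $\tau_k$ tend to $\mu_k^\pm=z_k\mathfrak a_k^\pm/\kappa$. Set
$$\omega_k=\frac{\mathcal W(\mu_k^+,\mu_k^-)}{\mu_k^+-\mu_k^-}\quad\text{if }\kappa<\infty,\qquad\omega_k=\infty\quad\text{if }\kappa=\infty .$$

**Theorem 4.1.** *Under (C1)–(C3),*
$$\lim_{n\to\infty}\frac n{\log n}\inf_{P\in\mathcal P}\sup_{\alpha\in\mathcal A_n}R_n(P,\alpha)=C^{\rm cvx}:=(2-\gamma)_+\sum_{k=1}^K\frac{\frac12\mathfrak a_k^++\Gamma(\omega_k)\,\mathfrak a_k^-}{z_k}.$$
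*Penalty I comes arbitrarily close to this value.*

Some remarks on the theorem are in order.

(a) The lower bound extends to every class of hazards containing $\mathcal A_n$. The penalty may depend on $G$ and on the centre $\alpha^*$ of the neighbourhood, and Penalty I does so.

(b) The two sides of a jump behave differently. Once $m/n\to\infty$, the low side contributes nothing. The contribution of the high side vanishes only when $\gamma\ge2$.

(c) The theorem does not cover penalties selected from the data, or penalized likelihood fits.

For $m\ge n^2$, neither localization nor any diverging factor is needed.

**Theorem 4.2.** *Let (C1)–(C3) hold with $m\ge n^2$, and let $P$ be Penalty II, which depends only on $n$ and $m$. Then $R_n(P,\alpha^*)=O(1/n)$.*

Our two penalties show what is attainable in squared error. We make no claim that their fits have few jumps or perform well at moderate sample sizes.

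### 4.3 Results for the fused lasso and the grid $m=n$

The following benchmark allows the tuning parameter to be chosen with knowledge of both the data and the truth.

**Proposition 4.3.** *Under (C1)–(C3),*
$$\liminf_{n\to\infty}\frac n{\log n}\inf_{\alpha\in\mathcal A_n}\mathbb E_\alpha\inf_{\lambda>0}\int_0^1(\hat\alpha_\lambda-\alpha)^2\ \ge\ C^{\rm FL}:=\sum_{k=1}^K\frac{\mathfrak a_k^++\mathfrak a_k^-}{2z_k}.$$

**Proposition 4.4.** *For $\kappa<\infty$ and $0<\omega<\infty$,*
$$\frac1{\sqrt{\mu_k^+}+\sqrt{\mu_k^-}}\le\omega_k\le\frac1{\sqrt{\mu_k^+}},\qquad\frac1{2(1+\omega^2)}\le\Gamma(\omega)<\frac12 .$$
*Hence $C^{\rm cvx}<C^{\rm FL}$ under (C1)–(C3). For $m=n$, we have $1/2<C^{\rm cvx}/C^{\rm FL}<1$, and both bounds are approached by suitable hazards.*

The first simulation design of RBV has levels $4$ and $1$, a change point at $1/4$ and censoring rate $1/2$. There $\mu_1^+=4e^{-9/8}$, and Proposition 4.4 gives $0.91<C^{\rm cvx}/C^{\rm FL}<1$. With $m\sim n^{3/2}$ cells, the ratio is exactly $0.4$.

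# Technical Appendices

## A Proof of main results

The generic constants $c,C$ and all $o(1)$ terms are uniform over $\alpha\in\mathcal A_n$. We stretch time by the factor $n$. Then $\|\cdot\|$ is the norm of $L^2[0,n]$, cells have length $1/\kappa_n$, and events have mean density $z_\alpha\alpha$. Put
$$H=n^2/m,\qquad\Delta_k=\mathfrak a_k^+-\mathfrak a_k^-,\qquad\sigma_{k,\pm}^2=\mathfrak a_k^\pm/z_k .$$
For a signed measure $\Pi$, let $\mathsf h(\Pi)$ be the function equal to $\kappa_n\Pi(\text{cell})$ on each cell.

Fix a small $c_0>0$ and let $w=n/(\bar Z\vee c_0n)$. Then $Y=\mathsf h(w\,d\bar N)$ outside an event of exponentially small probability, and both sides are bounded by a power of $n$. Since $Y\mapsto\hat\alpha_P$ is 1-Lipschitz for every $P$, we may take this formula as the definition of $Y$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt n\sup|w-1/z_\alpha|$ has uniformly sub-Gaussian tails. The cell counts are multinomial with bounded means. So, for a union $I$ of cells with $|I|\ge1$,
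$$\mathbb E\|\mathsf h(d\bar N)\mathbf 1_I\|^4\le C(\kappa_n|I|)^2.\tag{A.1}$$

Write $\xi=Y-\alpha^\sharp$ and $e=\hat\alpha_P-\alpha^\sharp$. As $\|\alpha-\alpha^\sharp\|\le C$, we have $(nR_n)^{1/2}=(\mathbb E\|e\|^2)^{1/2}+O(1)$.

For $s\in\{+,-\}$ and $0\le t\le3n/L$, let $I_{k,s}(t)$ be the interval of length $t$ that extends from the $k$-th change point of $\alpha^\sharp$ into side $s$. Define
$$W_{k,s}(t)=-s\int_{I_{k,s}(t)}\xi .$$
Suprema over $t$ refer to this range, and we drop $k,s$ when they are fixed. Since $y_+^2=2\int_0^\infty(y-x)_+dx$, every square integrable function $y$ satisfies
$$\int_{I(3n/L)}y^2\ge2\int_0^\infty\sup_t\Big\{\int_{I(t)}y-xt\Big\}dx.\tag{A.2}$$
Decomposing by slopes in this way is familiar from the theory of convex minorants (Groeneboom and Pyke, 1983).

The next three lemmas are proved in Appendix B.

**Lemma A.1.**

(i) *With probability $1-O(n^{-2})$, all intervals $I$ satisfy $|\int_I\xi|\le C(\sqrt{|I|L}+L)$.*

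(ii) *For $0<x\le C$, we have $\mathbb E[(\sup_t\{W(t)-xt\})^2]\le C/x^2$. The projection $\xi_{\mathcal V}$ of $\xi$ on the span $\mathcal V$ of the indicators of the pieces of $\alpha^\sharp$ satisfies $\mathbb E\|\xi_{\mathcal V}\|^2\le C$.*

(iii) *If $x_n\to0$ with $x_n>0$, and $0\le b_n\to b$, then*
$$\mathbb E\sup_t\{W(t)-b_n\sigma\sqrt t-x_nt\}\le\{\mathcal E(b)+o(1)\}\sigma^2/x_n .$$
*Equality holds if also $nx_n^2/L\to\infty$.*

**Lemma A.2.** *Let $X^\pm\sim\mathrm{Poi}(\mu^\pm)-\mu^\pm$ and $\eta>0$. The function $\mathcal W$ is continuous, and the following hold.*

(i) *There is a coupling with $\mathbb E(X^+-\mathbb E[X^-|X^+])^2\le(\mathcal W+\eta)^2$.*

(ii) *There is a function $\varphi$ of the form (3.3) such that, for i.i.d. copies,*
$$\mathbb E\varphi(X_1^+,\dots,X_\ell^+)-\mathbb E\varphi(X_1^-,\dots,X_\ell^-)\ge\mathcal W-\eta .$$

For $\kappa<\infty$, put $\varphi_k^\pm=(\kappa/z_k)\mathbb E\varphi_k(X_1^\pm,\dots,X_\ell^\pm)$ with $\mu^\pm=\mu_k^\pm$. For $\kappa=\infty$, put $\varphi_k^\pm=\mathfrak a_k^\pm$. Let $\bar\varphi_k$ equal $\varphi_k^s$ on side $s$ of the $k$-th change point of $\alpha^\sharp$.

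**Lemma A.3.** *With probability $1-O(n^{-2})$, all intervals $I\subset[n\tau_k-5n/L,\,n\tau_k+5n/L]$ satisfy*
$$\Big|\int_I\{\varphi_k(\xi)-\bar\varphi_k\}\Big|\le o(1)(|I|+L^2).$$

### Proof of Theorem 4.1: lower bound

We may assume that $\gamma<2$ and that $\sup_\alpha\mathbb E\|e\|^2\le C_1L$ for a fixed large $C_1$. All bounds below are uniform over such $P$.

Group the cells into *coarse intervals* of $\lceil\kappa_nL^2\rceil$ cells. Let $\bar e$ be the projection of $e$ on the functions that are constant on coarse intervals, and put
$$\rho_\alpha(t)=\{\mathbb E_\alpha(e-\bar e)^2(t)\}^{1/2}.$$
Let $\mathcal L\subset\mathcal A_n$ consist of the hazards that have the levels of $\alpha^*$ and whose change points are endpoints of coarse intervals. For $\alpha\in\mathcal L$, define
$$\Psi=\langle\xi,e\rangle-\tfrac12\|e\|^2-P(\hat\alpha_P),\qquad p(\alpha)=\mathbb E_\alpha\Psi .$$
The expectation is finite, because $\Psi$ is a continuous function of the bounded vector $Y$.

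Let primes refer to a second hazard in $\mathcal L$ and a second sample. As $\xi-e\in\partial P(\hat\alpha_P)$,
$$P(\hat\alpha_P')\ge P(\hat\alpha_P)+\langle\xi-e,\alpha'-\alpha+e'-e\rangle .$$
Rearranging and discarding $\frac12\|e-e'\|^2$ gives
$$\langle e-\xi,\alpha'-\alpha\rangle\ge\Psi'-\Psi+\langle e',\xi-\xi'\rangle.\tag{A.3}$$
Take expectations, and use $\mathbb E\|\xi\|^2\le Cm$ and $\|\mathbb E\xi\|=o(1)$. This yields
$$|p(\alpha')-p(\alpha)|\le C\sqrt{Lm}.\tag{A.4}$$

Fix numbers $0=u_0<\dots<u_q$, on which constants may now depend. Let $\mathcal L^\circ\subset\mathcal L$ contain the hazards whose change points are at least $u_qH/L^4$ away from the ends of their admissible ranges. Then $|\mathcal L^\circ|/|\mathcal L|\to1$. For $h\in[L^4,H/L^4]$, let $t_i$ be $u_ih$ rounded down to a multiple of the coarse length.

**Lemma A.4.** *Fix $k$. Let $s=+$, or let $s=-$ and $\kappa<\infty$. For $\alpha\in\mathcal L^\circ$, put $\alpha_i=\alpha-s\Delta_k\mathbf 1_{I(t_i)}\in\mathcal L$. Uniformly in $\alpha$, $h$ and $x>0$,*
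$$\mathbb E_\alpha\max_i\Big\{-s\int_{I(t_i)}\bar e-xt_i\Big\}\ge\mathbb E\max_i\{\sigma\sqrt h\,B(u_i)+d_i\}-o(\sqrt h),$$
*where, for some sequence $\omega_{k,n}\to\omega_k$,*
$$d_i=\frac{p(\alpha_i)-p(\alpha)}{\Delta_k}-xt_i-\mathbf 1(s=-)\,\omega_{k,n}\int_{I(t_i)}\rho_{\alpha_i}.$$

*Proof.* We apply (A.3) with a randomly chosen alternative. The two samples are coupled so that the last term of (A.3) is controlled.

*Step 1: resampling.* Let $\Pi'$ consist of $S'$ i.i.d. points from $Q'$. Let $S\ge0$ be an integer, and suppose that $|dQ/dQ'-1|\le\eta<1$. Keep a uniformly chosen subset of $S\wedge S'$ points. Replace each of these, with probability $\eta$, by a draw from $\{Q-(1-\eta)Q'\}/\eta$. Then add $(S-S')_+$ draws from $Q$. The result $\Pi$ consists of $S$ i.i.d. points from $Q$, and
$$\mathbb E[\Pi-\Pi'\,|\,\Pi']=SQ-S'Q'-\pi(\Pi'-S'Q'),\qquad0\le\pi\le\eta+\frac{(S'-S)_+}{S'}.\tag{A.5}$$
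Here $\pi$ is the probability that a given point is removed, and $0/0=0$.

*Step 2: choice of the alternative.* Put $I=I(t_q)$ and $\zeta=z_\alpha(\tau)$, where $\tau$ is the $k$-th change point of $\alpha$. The blocks $I_l=I(t_l)\setminus I(t_{l-1})$ have lengths of order $h$. On $I$, both $z_\alpha$ and $z_{\alpha_i}$ equal $\zeta+O(h/n)$.

Let $S_l$ be the number of events in $I_l$. The vector of block indicators of one subject can be coupled to independent Poisson variables with means $\zeta\int_{I_l}\alpha/n$, with mean squared difference $O(h^2/n^2)$. Summing over subjects gives independent variables $\tilde S_l\sim\mathrm{Poi}(\zeta\int_{I_l}\alpha)$ with
$$\operatorname{Var}(S_l-\tilde S_l)+|\mathbb E(S_l-\tilde S_l)|\le Ch^2/n.\tag{A.6}$$

Put $\tilde W_i=-s\sum_{l\le i}(\tilde S_l-\mathbb E\tilde S_l)/\zeta$. Replacing $w$ by $1/z_\alpha$ changes $W(t_i)$ by $O(h/\sqrt n)$ in $L^1$. The resulting centred sum differs from $-s\sum_{l\le i}(S_l-\mathbb ES_l)/\zeta$ by a variable with variance $O(h^3/n^2)$. Hence
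$$\mathbb E\max_i|W(t_i)-\tilde W_i|\le Ch/\sqrt n=o(\sqrt h).\tag{A.7}$$

Let $\hat\imath$ be the smallest maximizer of $\tilde W_i+d_i$, and set $\alpha'=\alpha_{\hat\imath}$. We construct a second sample which, given $\hat\imath=i$, has its law under $\alpha_i$. In particular, $\mathbb E\|e'\|^2\le C_1L$ and $\mathbb E\Psi'=\mathbb Ep(\alpha_{\hat\imath})$.

Call a random vector $X$ *negligible* if
$$\big(\mathbb E\|\mathbb E[X|\mathcal G]\|^2\big)^{1/2}\le C(1+h/\sqrt H)$$
for some $\sigma$-field $\mathcal G$ that makes $e'$ measurable. By Cauchy–Schwarz and the range of $h$, this implies $\mathbb E\langle e',X\rangle=o(\sqrt h)$.

*Step 3: the coupling for $s=+$.* The event $\{\hat\imath=i\}$ is the intersection of an event in $(\tilde S_l)_{l\le i}$ and an *increasing* event in $(\tilde S_l)_{l>i}$. Increasing functions of independent variables are nonnegatively correlated (Harris's inequality). So the conditional law of $(\tilde S_l)_{l>i}$ stochastically dominates its unconditional law.

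By Strassen's theorem, stochastic domination is realized by an ordered coupling. Given $\hat\imath=i$, we can therefore draw mutually independent variables $\tilde S_l'\sim\mathrm{Poi}(\zeta\int_{I_l}\alpha_i)$ with $\tilde S_l'\le\tilde S_l$ for $l>i$. For $l\le i$, the Poisson parameter of $\tilde S_l'$ is smaller than that of $\tilde S_l$ by at least $ch$. So the same inequality holds there outside an event of unconditional probability $Ce^{-ch}$.

Draw the block counts $S_l'$ of the second sample from $\tilde S'$ through the coupling (A.6) for $\alpha_i$. Then $\mathbb E(S_l'-S_l)_+^2\le Ch^3/n$. As $\mathbb P(S_l'<ch)\le Ce^{-ch}$, we obtain
$$\kappa_n\,\mathbb E\big[(S_l'-S_l)_+^2/S_l'\big]\le C(1+h^2/H).\tag{A.8}$$

Divide the subjects into strata. Stratum $l\ge1$ contains those with an event in $I_l$, and stratum $0$ contains the rest. Let $Q_l$ and $Q_l'$ be the conditional laws of a subject in stratum $l$ under $\alpha$ and $\alpha'$. Both hazards are constant on each block, they agree outside $I$, and the cumulative hazards differ by $O(h/n)$. Hence $|dQ_l/dQ_l'-1|\le\eta:=Ch/n$.

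Given all counts and $\hat\imath$, draw the second sample stratum by stratum. Obtain the first sample from it by applying Step 1 independently in each stratum. Both samples have the required laws. Let $\mathcal G$ be generated by the counts, $\hat\imath$ and the second sample.

*Step 4: the cross term.* Outside $I$, we have
$$\xi-\xi'=\mathsf h\big((w-w')d\bar N\big)+\mathsf h\big(w'(d\bar N-d\bar N')\big).$$
The number $D$ of subjects in which the samples differ satisfies $\mathbb ED^4\le Ch^4$, and $|w-w'|\le CD/n$. By (A.1), the first term has root mean squared norm at most $Ch\sqrt m/n=Ch/\sqrt H$.

For the second term, use (A.5) and $(S_0'-S_0)_+/S_0'\le\sum_{l\ge1}S_l/n$. Its conditional mean is bounded pointwise by
$$Cn^{-1}\Big\{h+\sum_{l\ge1}(S_l+S_l')\Big\}\{1+\mathsf h(d\bar N')\}.$$
So it is also negligible.

Inside $I$, replacing $w$ and $w'$ by $1/\zeta$ costs at most $C(n^{-1/2}+h/n)\sqrt{\kappa_nh}\le Ch/\sqrt H$ in root mean squared norm. After this replacement, (A.5) shows that the conditional mean of $\zeta(\xi-\xi')$ on $I_l$ is
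$$\{\mathsf h(S_lQ_l)-\zeta\alpha\}-\{\mathsf h(S_l'Q_l')-\zeta\alpha'\}-\pi\,\mathsf h(d\bar N'-S_l'Q_l').\tag{A.9}$$
Each brace has mean squared norm $O(1+h^3/n^2)$. The last term has mean squared norm at most $\kappa_n\mathbb E[\pi^2S_l']$, which is $O(1+h^2/H)$ by (A.8). Thus $\mathbb E\langle e',\xi-\xi'\rangle=o(\sqrt h)$ for $s=+$.

*Step 5: the case $s=-$, $\kappa<\infty$.* Given $\hat\imath$, draw the second sample independently of $(S,\tilde S)$. Since $\kappa_n$ is bounded, (A.8) now holds for any coupling of binomial or Poisson counts whose means are of order $h$ and differ by $O(h^2/n)$. Stratum $0$ and the blocks $l>\hat\imath$ are therefore treated as before. On a block $l\le\hat\imath$, we pass from the second sample to the first in three moves.

1. Resample to an independent $\mathrm{Poi}(\zeta\mathfrak a_k^+|I_l|)$ number of uniform points. The cell counts are then i.i.d. $\mathrm{Poi}(\mu^+)$, where $\mu^\pm=\zeta\mathfrak a_k^\pm/\kappa_n\to\mu_k^\pm$.
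2. Apply the coupling of Lemma A.2(i), with tolerance $1/n$, independently in each cell. Place the new points uniformly in their cells. This gives a Poisson process of rate $\zeta\mathfrak a_k^-$.
3. Resample to $S_l$ points from $Q_l$.

The first and third moves are negligible, by the calculation for (A.9). The second changes the centred count in cell $j$ by $-V_j$ in conditional mean. Given $\hat\imath$, the $V_j$ are i.i.d. and centred. The step function $V$ with values $\kappa_nV_j/\zeta$ on $I(t_{\hat\imath})$ has pointwise standard deviation at most $\Delta_k\omega_{k,n}$, where $\omega_{k,n}\to\omega_k$.

The coarse projection of $V$ has mean squared norm $O(h/L^2)$, so $\mathbb E\langle\bar e',V\rangle=o(\sqrt h)$. Pointwise Cauchy–Schwarz gives
$$\mathbb E[\langle e'-\bar e',V\rangle\,|\,\hat\imath=i]\le\Delta_k\omega_{k,n}\int_{I(t_i)}\rho_{\alpha_i}.$$

*Step 6: conclusion.* Take expectations in (A.3), divide by $\Delta_k$, and note that $\int_{I(t_i)}e=\int_{I(t_i)}\bar e$. With (A.7), this gives
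$$\mathbb E\Big[-s\int_{I(t_{\hat\imath})}\bar e-xt_{\hat\imath}\Big]\ge\mathbb E\max_i(\tilde W_i+d_i)-o(\sqrt h).$$
By the central limit theorem and bounded second moments, $(\tilde W_i/(\sigma\sqrt h))_i$ converges to $(B(u_i))_i$ in the 1-Wasserstein distance, uniformly in $\alpha$ and $h$. The maximum is Lipschitz uniformly in $(d_i)$, which proves the lemma. ∎

We now average Lemma A.4 over $\alpha\in\mathcal L^\circ$. The differences $p(\alpha_i)-p(\alpha)$ telescope. By (A.4), their average is at most $C(hL/n)\sqrt{Lm}=o(\sqrt h)$ in absolute value.

For $r\le3n/L$, let $\bar\rho_k(r)$ be the average over $\alpha\in\mathcal L$ of $\rho_\alpha$ at distance $r$ on the high side of the $k$-th change point of $\alpha$. Put $\bar\rho_k=0$ otherwise, and $D_k(t)=\int_0^t\bar\rho_k$. For $s=-$, the average of $\int_{I(t_i)}\rho_{\alpha_i}$ is at most $(1+o(1))D_k(u_ih)$. We absorb the factor $1+o(1)$ into $\omega_{k,n}$.

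Apply (A.2) to $-s\bar e$ and substitute $x=\sigma/\sqrt h$. By Jensen's inequality, the average over $\mathcal L^\circ$ of $\mathbb E\int_{I(3n/L)}\bar e^2$ is at least
$$\sigma^2\int_{L^4}^{H/L^4}\mathbb E\max_i\Big\{B(u_i)-u_i-\mathbf 1(s=-)\frac{\omega_{k,n}D_k(u_ih)}{\sigma\sqrt h}\Big\}\frac{dh}h-o(L).\tag{A.10}$$

Let $\Lambda=\log(H/L^8)\sim(2-\gamma)L$. Cauchy–Schwarz and Hardy's inequality $\|D_k(t)/t\|\le2\|\bar\rho_k\|$ give
$$\frac1\Lambda\int_{L^4}^{H/L^4}\frac{D_k(uh)}{\sqrt h}\frac{dh}h\le\frac{2\sqrt u\,\|\bar\rho_k\|}{\sqrt\Lambda}.$$
Put
$$b_k=\frac{2\omega_{k,n}\|\bar\rho_k\|}{\sigma_{k,-}\sqrt\Lambda},\qquad\mathcal E_q(b)=\mathbb E\max_i\{B(u_i)-b\sqrt{u_i}-u_i\}.$$
By Jensen's inequality in $h$, (A.10) is at least $\sigma^2\Lambda\mathcal E_q(b_k)-o(L)$ for $s=-$. For $s=+$, it equals $\sigma^2\Lambda\mathcal E_q(0)-o(L)$.

The average over $\mathcal L$ of $\mathbb E\|e-\bar e\|^2$ is at least $\sum_k\|\bar\rho_k\|^2$. Since $\|e\|^2=\|\bar e\|^2+\|e-\bar e\|^2$,
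$$\sup_\alpha\mathbb E\|e\|^2\ge\Lambda\sum_k\Big[\sigma_{k,+}^2\mathcal E_q(0)+\sigma_{k,-}^2\inf_{b\ge0}\Big\{\mathcal E_q(b)+\frac{b^2}{4\omega_k^2}\Big\}\Big]-o(L).$$
For $\kappa=\infty$, the second summand is omitted.

Finally, let the sets $\{u_i\}$ increase to a dense subset of $[0,\infty)$. The continuous functions $\mathcal E_q$ increase to $\mathcal E$, and $b$ can be restricted to a fixed compact interval. So the infima converge to $\Gamma(\omega_k)$. ∎

### Proof of Theorem 4.1: upper bound

We first record some facts about both penalties of the form (3.1). The residual $g=Y-\hat\alpha_P=\xi-e$ satisfies $\hat\alpha_P\in\partial P^*(g)$.

Consider a maximum of finite convex functions over a compact index set, upper semicontinuous in the index. Its subdifferential is the convex hull of the subdifferentials of the active functions (Hiriart-Urruty and Lemaréchal, 1993, Theorem VI.4.4.2). Hence there is a finitely supported probability measure $\nu$ on the maximizers in (3.1) such that
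$$e=e_1+e_0,\qquad e_1=\int(\vartheta-\alpha^\sharp)\,d\nu,$$
where $e_0$ is a $\nu$-average of subgradients of $\Phi_\vartheta$ at $g$. Comparing the maximizers with $\alpha^\sharp\in\Theta$ yields
$$\langle e,e_1\rangle\le\langle\xi,e_1\rangle+\int\{\Phi_\vartheta(g)-\Phi_{\alpha^\sharp}(g)\}d\nu.\tag{A.11}$$
Since $g_+=Y-Y\wedge\hat\alpha_P$, we also have
$$\langle g_+,\vartheta-\alpha^\sharp\rangle-\tfrac12\|\vartheta\|^2+\tfrac12\|\alpha^\sharp\|^2=\langle\xi-Y\wedge\hat\alpha_P,\vartheta-\alpha^\sharp\rangle-\tfrac12\|\vartheta-\alpha^\sharp\|^2.\tag{A.12}$$
Let $\chi$ be the indicator of the cells that contain an event. Then $\|\chi\|^2\le H$ and $\chi\le Y/\kappa_n$.

Now take Penalty I and put $\omega_k'=(\varphi_k^+-\varphi_k^-)/\Delta_k$. If $\kappa=\infty$, then $\omega_k'=1$. Otherwise, Lemma A.2(ii) lets us arrange $\omega_k'\ge\omega_k-\eta>0$ for any small $\eta$. Fix $b_k\ge0$ and set $\beta_k=b_k\sigma_{k,-}/(2\omega_k')$.

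The entries of $e_0$ are $O(L^{-2}+\varepsilon)=o(1)$, so $c\le\hat\alpha_P\le C$ for every sample. We may therefore work on the events of Lemmas A.1(i) and A.3.

*The term $e_0$.* On empty cells, $g<0$. So the second part of (3.2) contributes at most $C\varepsilon\|\chi\|\le C$ to $\|e_0\|$. Likewise, $\varepsilon\|Y\wedge\hat\alpha_P\|\le C$.

The maps $\varphi_k$ are 1-Lipschitz in $\|\cdot\|$. Different summands in (3.2) involve disjoint coordinates, and $\|c_{k,\vartheta}\|^2\le\beta_k^2L$. Therefore
$$\|e_0\|^2\le L\sum_k\beta_k^2+o(L).\tag{A.13}$$
If $\kappa=\infty$, the subgradient of the $k$-th summand is bounded by $\chi c_{k,\vartheta}$. Lemma A.1(i), applied to the level sets of $c_{k,\vartheta}^2$, gives
$$\|\chi c_{k,\vartheta}\|^2\le\langle c_{k,\vartheta}^2,Y\rangle/\kappa_n\le CL/\kappa_n .$$
In that case, $\|e_0\|^2=o(L)$.

*The term $e_1$.* Let $t_{k,s}=t_{k,s}(\vartheta)\ge0$ be the displacement of the $k$-th change point of $\vartheta$ into side $s$, relative to $\alpha^\sharp$. Let $\Delta_k(\vartheta)=\Delta_k+o(1)$ be the size of that jump. Then
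$$\vartheta-\alpha^\sharp=f_\vartheta-\sum_{k,s}s\,\Delta_k(\vartheta)\mathbf 1_{I_{k,s}(t_{k,s})},\qquad f_\vartheta\in\mathcal V.\tag{A.14}$$
Put $f=\int f_\vartheta\,d\nu$ and $U_{k,s}(r)=\int\Delta_k(\vartheta)\mathbf 1(t_{k,s}>r)\,d\nu$. A function in $\mathcal V$ has only a fraction $o(1)$ of its squared norm within distance $3n/L$ of the change points. Hence
$$\|e_1\|^2=(1+o(1))\Big(\|f\|^2+\sum_{k,s}\|U_{k,s}\|^2\Big),\qquad\|\vartheta-\alpha^\sharp\|^2\ge c\Big(\|f_\vartheta\|^2+\sum_{k,s}t_{k,s}\Big).\tag{A.15}$$
By (A.13), $\|e_1\|^2\le C(L+\|e\|^2)$. Cauchy–Schwarz also gives
$$\int\sqrt{t_{k,s}}\,d\nu\le1+C\int_1^nU_{k,s}(r)r^{-1/2}dr\le1+C\sqrt L\,\|U_{k,s}\|.\tag{A.16}$$

*The first part of (3.2).* Suppose that the $k$-th change point is displaced by $t$ into side $s$, and let $y=c_{k,\vartheta}-c_{k,\alpha^\sharp}$. Then
$$\int|y|\le C\sqrt t,\qquad\sup|y|\le CL^{-2},\qquad\|y\|\le CL^{-2}\sqrt t .$$
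Direct integration gives $\langle y,\bar\varphi_k\rangle=-\Delta_kd_{k,s}(t)$, where
$$d_{k,+}(t)=0,\qquad d_{k,-}(t)=b_k\sigma_{k,-}\big(\sqrt{t+L^4}-L^2\big).$$
The upper level sets of $y_+$ and $y_-$ are intervals. So Lemma A.3 and $\|\varphi_k(g)-\varphi_k(\xi)\|\le\|e\|$ imply
$$\langle y,\varphi_k(g)\rangle\le-\Delta_k(\vartheta)d_{k,s}(t)+o(1)(1+\sqrt t)+CL^{-2}\sqrt t\,\|e\|.\tag{A.17}$$
By (A.16), the $\nu$-integral of the last two terms is $o(1)(L+\|e\|^2)$.

*Combination.* Insert (A.11), (A.12), (A.15) and (A.17) into the identity
$$\|e\|^2=\|e_0\|^2+2\langle e,e_1\rangle-\|e_1\|^2.$$
Use $2(1+\varepsilon)\langle\xi,f\rangle-\|f\|^2\le4\|\xi_{\mathcal V}\|^2$, and put
$$\psi_{k,s}(t)=(1+\varepsilon)W_{k,s}(t)-d_{k,s}(t)-c\varepsilon t.$$
We obtain
$$(1-o(1))\|e\|^2\le\|e_0\|^2+4\|\xi_{\mathcal V}\|^2+o(L)+\sum_{k,s}\Big[2\int\Delta_k(\vartheta)\psi_{k,s}(t_{k,s})\,d\nu-\|U_{k,s}\|^2\Big].$$

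Let $t(x)$ be the length of $\{r>0:U_{k,s}(r)>x\}$. Since $\psi_{k,s}(0)=0$ and $U_{k,s}\le C$, the bracket equals
$$2\int_0^C\{\psi_{k,s}(t(x))-x\,t(x)\}\,dx\le2\int_{c\varepsilon}^{C+1}\sup_t\{(1+\varepsilon)W_{k,s}(t)-d_{k,s}(t)-xt\}\,dx .$$
By Lemma A.1(ii), the range $x>L^{-3}$ contributes $O(\log L)$ in expectation. On the remaining range, use Lemma A.1(iii) and $d_{k,-}(t)\ge b_k\sigma_{k,-}\sqrt t-CL^2$. As $2\log(1/\varepsilon)=(2-\gamma)_+L+o(L)$, we conclude that
$$\limsup_n\sup_\alpha\frac{\mathbb E\|e\|^2}L\le(2-\gamma)_+\sum_k\Big\{\frac{\sigma_{k,+}^2}2+\sigma_{k,-}^2\mathcal E(b_k)\Big\}+\mathbf 1(\kappa<\infty)\sum_k\frac{\sigma_{k,-}^2b_k^2}{4\omega_k'^2}.$$
If $\kappa<\infty$, then $\gamma=1$, and we let $\eta\to0$ and optimize over $b_k$. If $\kappa=\infty$, we let $b_k\to\infty$. ∎

### Proof of Theorem 4.2

Take $\alpha=\alpha^*$ and write $\bar\vartheta=\alpha^\sharp+e_1$. For Penalty II, $0\le e_0\le\bar\vartheta$. On an empty cell, either $g<0$ or $\hat\alpha_P=0$, and in both cases $e_0=0$. Thus
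$$0\le e_0\le\chi\bar\vartheta,\qquad0\le Y\wedge\hat\alpha_P\le2\chi\bar\vartheta .$$
We have $\bar\vartheta\le\alpha^\sharp$ wherever $e_1<0$, and $\|\chi\|^2\le H\le1$. It follows that
$$\langle e_0+Y\wedge\hat\alpha_P,e_1\rangle\ge-C\|e_1\|,\qquad\|e\|\le2\|e_1\|+C.$$
By (A.11) and (A.12), $\|e_1\|^2\le C\|e_1\|+\Xi$, where
$$\Xi=\sup_{\vartheta\in\Theta}\Big\{2\langle\xi,\vartheta-\alpha^\sharp\rangle-\tfrac12\|\vartheta-\alpha^\sharp\|^2-L^3(J(\vartheta)-K)\Big\}\ge0 .$$
Hence $\|e\|^2\le C(1+\Xi)$.

The function $\vartheta-\alpha^\sharp$ has at most $J(\vartheta)+K+1$ pieces and is bounded by $L$. On the event of Lemma A.1(i), we therefore have
$$2\langle\xi,\vartheta-\alpha^\sharp\rangle\le\tfrac14\|\vartheta-\alpha^\sharp\|^2+CL^2(J(\vartheta)+K+1).$$
For large $n$, the expression defining $\Xi$ is then nonnegative only if $J(\vartheta)\le K$ and $\|\vartheta-\alpha^\sharp\|^2\le CL^3$.

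Such a $\vartheta$ must jump within distance $CL^3$ of each true change point. It has no further jumps, and its levels are within $o(1)$ of the true ones. So (A.14) and (A.15) apply and give
$$\Xi\le C\|\xi_{\mathcal V}\|^2+C\sum_{k,s}\sup_t\{W_{k,s}(t)-ct\}.$$
The right-hand side has bounded expectation by Lemma A.1(ii). The exceptional event has probability $O(n^{-2})$, and $\|e\|^2\le CnL^2$ always. Thus $\mathbb E\|e\|^2=O(1)$. ∎

### Proof of Proposition 4.3

By the optimality conditions of the fused lasso, the function $t\mapsto\int_0^t(e-\xi)$ is maximal at each upward jump of $\hat\alpha_\lambda$ and minimal at each downward jump.

Work on the event of Lemma A.1(i), and suppose that $\|e\|^2\le L^2$. Then $\hat\alpha_\lambda$ has a jump of the correct sign within distance $CL^2$ of each change point. Between that jump and the change point, the integral of $e-\xi$ is $O(L^2)$. Hence
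$$-s\int_{I_{k,s}(t)}e\ge W_{k,s}(t)-CL^2\qquad\text{for all }k,s,t.$$
By (A.2), it follows that $\inf_\lambda\|e\|^2\ge\min(\Sigma,L^2)-C$, where
$$\Sigma=2\sum_{k,s}\int_{L/\sqrt n}^{L^{-2}}\sup_t\{W_{k,s}(t)-xt\}\,dx .$$
Lemma A.1 gives $\mathbb E\Sigma=(C^{\rm FL}+o(1))L$ and $\mathbb E\Sigma^2\le CL^2$. The claim follows from $\min(\Sigma,L^2)\ge\Sigma-\Sigma^2/L^2$. ∎

### Proof of Proposition 4.4

The choice $v=F_{\mu^+}^{-1}/\sqrt{\mu^+}$ and Cauchy–Schwarz give $\mathcal W\ge\sqrt{\mu^+}-\sqrt{\mu^-}$.

Binomial thinning yields a coupling with $\mathbb E[X^-|X^+]=(\mu^-/\mu^+)X^+$. By the rearrangement inequality, every nondecreasing $v$ then satisfies $\int vF_{\mu^-}^{-1}\ge(\mu^-/\mu^+)\int vF_{\mu^+}^{-1}$. Hence $\mathcal W\le(\mu^+-\mu^-)/\sqrt{\mu^+}$.

Since $b\sqrt u\le\omega^2u+b^2/(4\omega^2)$,
$$\Gamma(\omega)\ge\mathbb E\sup_u\{B(u)-(1+\omega^2)u\}=\frac1{2(1+\omega^2)}.$$

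Let $\hat u_b$ attain the supremum in $\mathcal E(b)$. Then $\mathcal E(0)-\mathcal E(b)\ge b\,\mathbb E\sqrt{\hat u_b}$. As $b\downarrow0$, the supremum tends to an almost surely positive limit, so $\liminf\hat u_b>0$. By Fatou's lemma, $\mathcal E(b)\le1/2-cb$ for small $b$. This proves $\Gamma(\omega)<1/2$.

The bounds on $C^{\rm cvx}/C^{\rm FL}$ follow. For $K=1$, the ratio tends to $1$ as $\mathfrak a_1^-/\mathfrak a_1^+\to0$. It tends to $1/2$ when both levels tend to zero and their ratio tends to one, because then $\omega_1\to\infty$. ∎

## B Proof of auxiliary results

### Proof of Lemma A.1

Let $\bar M$ be the counting process martingale of $\bar N$. Outside an event of exponentially small probability, $\int_I\xi=\int_Iw\,d\bar M+O(1)$ for all grid intervals $I$. Other intervals are handled by linear interpolation.

The martingale $\int w\,d\bar M$ has bounded jumps, and its predictable variation has the bounded density $w^2\bar Z\alpha/n$. This gives $\mathbb E\|\xi_{\mathcal V}\|^2\le C$. By Bernstein's inequality for such martingales (van de Geer, 1995, Lemma 2.1), its oscillation over an interval of length $t$ exceeds $y$ with probability at most $2\exp\{-cy^2/(t+y)\}$. A union bound over the polynomially many grid intervals proves (i).

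Apply the same bound to the lengths $2^ly/x^2$, $l\ge0$. For the martingale part of $W$ and $y\ge1$, this shows that $x\sup_t\{W(t)-xt\}$ exceeds $y$ with probability at most $Ce^{-cy}$. It also shows that $W(t)>xt$ for some $t>y/x^2$ with probability at most $Ce^{-cy}$. The first statement proves (ii).

On $I_{k,s}(3n/L)$, apart from at most one cell, the variation density converges to $\sigma_{k,s}^2$ uniformly in probability. Continue $W$ beyond $3n/L$ by an independent Brownian motion with variance parameter $\sigma^2$. By Rebolledo's martingale central limit theorem (Andersen et al., 1993, Theorem II.5.1), the process
$$u\mapsto x_nW(\sigma^2u/x_n^2)/\sigma^2$$
converges to $B$ on compact intervals. If $I_{k,s}$ extends to the left, apply the theorem forward in time and then reverse the increments.

The two tail bounds give uniform integrability and allow the supremum to be restricted to compact intervals. Hence its expectation converges. The continuation can only increase the supremum, and it has no effect in the limit if $nx_n^2/L\to\infty$. This proves (iii). ∎

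### Proof of Lemma A.2

The map $\mu\mapsto F_\mu^{-1}$ is continuous in $L^2(0,1)$, so $\mathcal W$ is continuous.

(i) As the coupling varies, the functions $\mathbb E[X^-|X^+=\cdot\,]$ form a convex subset of the $L^2$ space of the law of $X^+$. By Hilbert space separation, its distance from the identity is
$$\sup_{\mathbb Ef(X^+)^2\le1}\ \inf_{\text{couplings}}\mathbb E[f(X^+)(X^+-X^-)].$$
Given $f$, let $v$ be the quantile function of $f(X^+)$. The rearrangement inequality gives $\mathbb E[f(X^+)X^+]\le\int vF_{\mu^+}^{-1}$. Coupling $f(X^+)$ and $X^-$ comonotonically gives $\mathbb E[f(X^+)X^-]=\int vF_{\mu^-}^{-1}$. So the distance is at most $\mathcal W$.

(ii) Take a nearly optimal $v$ in the definition of $\mathcal W$, and let $v_i$ be its average over $((i-1)/\ell,i/\ell)$. Then (3.3) is the integral of $v$ against the empirical quantile function of $(x_1,\dots,x_\ell)$. For i.i.d. copies of $X^\pm$, that function converges to $F_{\mu^\pm}^{-1}$ in $L^2(0,1)$, in mean, as $\ell\to\infty$. ∎

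### Proof of Lemma A.3

If $\kappa=\infty$, then $0\le Y-\xi_+\le CY/\kappa_n$, and $\alpha^\sharp=\bar\varphi_k+o(1)$ on the window. The claim follows from Lemma A.1(i).

Let $\kappa<\infty$, and let $N_j$ be the cell counts. With probability $1-O(n^{-2})$, we have, uniformly on side $\pm$ of the window,
$$\xi_j=(\kappa/z_k)(N_j-\mu_k^\pm)+o(1)(1+N_j).$$
As $\varphi_k$ is Lipschitz and positively homogeneous, it suffices to control interval sums of $N_j$ and of the entries of $\varphi_k(N-\mu_k^\pm)$.

The multinomial counts have the law of independent Poisson counts conditioned on an event of probability at least $c/\sqrt n$. Under the Poisson law, the summands are $\ell$-dependent and uniformly sub-exponential. Their means converge uniformly to $\mu_k^\pm$ and $z_k\varphi_k^\pm/\kappa$, respectively, apart from $O(\ell)$ terms at the change point.

Split each sum into $\ell$ sums of independent terms and apply Bernstein's inequality. A deviation from the mean by more than $L^{-1/4}(|I|+L^2)$ has probability at most $C\exp(-cL^{3/2})$. This absorbs both the conditioning and a union bound over all grid intervals. Other intervals follow by linear interpolation. ∎
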